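# Partial Identification of Policy Values under Network Interference from a Single Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

When units interfere through a network and the logging policy never produces some exposures, the value of a target policy is only partially identified. The main theorem of Wang, Liu and Zhang (2026) gives closed-form sharp bounds under a Lipschitz condition and shows that their plug-in estimates are consistent. Existing arguments combine the McShane–Whitney extension theorem with a perturbation estimate for maxima. We prove the whole theorem from one inequality, whose proof is one line. Feasibility, optimality and consistency follow by substituting four functions into it. The argument is self-contained and needs no additional assumptions.

## 1 Introduction

Offline policy evaluation asks how a policy would perform, given data collected under another one. On a network, a unit's outcome also depends on the treatments around it. The relevant notion of overlap then concerns exposure states, and the target policy may reach states that the logging policy cannot.

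Wang et al. (2026), building on Khan et al. (2024), bound the contribution of these states by optimizing over all Lipschitz mean functions that agree with the overlap region. Their main result, Theorem 3.6, solves the resulting linear programs, identifies the sharp population bounds, and proves consistency.

The solution is a classical Lipschitz envelope, and the theorem needs four of its properties. The envelope must be Lipschitz, interpolate the data, lie below every competitor, and depend stably on the data. The first three make up the McShane–Whitney theorem, so citing that theorem would only move the work elsewhere. The proofs we know establish the Lipschitz property and minimality by different computations (Appendix A). *Is one computation enough?*

It is. The computation behind minimality compares the envelope with an arbitrary Lipschitz function. When that function is the distance from a node, the comparison states that the envelope is itself Lipschitz. When it is a second envelope, the comparison states stability. Our contributions are:

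- We prove all three parts of Theorem 3.6 of Wang et al., for both endpoints, by substitution into one inequality.
- We dispense with the separate estimate on a difference of maxima, which the standard argument uses for both feasibility and consistency.

## 2 Model and Notation

Let $\mathcal N=\{1,\dots,n\}$ be the nodes of the network, and fix a truncation level $S$ and an exposure state $t$. Write $\pi_b(i,t)$ and $\pi_e(i,t)$ for the probabilities that node $i$ has exposure $t$ under the logging and target policies. Write $\mu_t(i)$ for its conditional mean outcome at that exposure.

The graph-augmented distance is
$$
d_\lambda(i,j)=\|Z_i-Z_j\|_W+\lambda\, d_G(i,j),\qquad \lambda\ge 0,
$$
where $Z_i$ collects the covariates and truncated exposure of node $i$, $\|\cdot\|_W$ is a norm, and $d_G$ is a graph metric. Fix $L\ge0$ and put $c=L\,d_\lambda$. Like each summand of $d_\lambda$, the function $c$ is symmetric, vanishes on the diagonal, and satisfies the triangle inequality. We call $v$ *Lipschitz* on $B\subseteq\mathcal N$ if
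$$
v(j)\le v(i)+c(i,j)\qquad\text{for all } i,j\in B.
$$
By symmetry, this is the usual condition $|v(i)-v(j)|\le L\,d_\lambda(i,j)$.

**Overlap and the target.** The overlap set is $\mathcal O=\{i:\pi_b(i,t)>0\}$. For $u:\mathcal N\to\mathbb R$, let
$$
J(u)=\frac1n\sum_{i\notin\mathcal O}\pi_e(i,t)\,u(i).
$$
The coefficients of $J$ are nonnegative and sum to at most one. The quantity to be bounded is the non-overlap contribution $V_{2,t}^{(S)}=J(\mu_t)$. Let $\widehat\mu_t:\mathcal O\to\mathbb R$ be any estimate of $\mu_t$ on the overlap set.

*Assumption* 2.1 (Smoothness). The function $\mu_t$ is Lipschitz on $\mathcal N$.

*Assumption* 2.2 (Feasible fit). The function $\widehat\mu_t$ is Lipschitz on $\mathcal O$.

**Discussion of assumptions.** These are Assumptions 2.2 and 3.5 of Wang et al., the first in the fixed-$t$ form used in their Appendix B.4. As in their Remark 3.3, we require $\mathcal O\neq\emptyset$, since the formulas are otherwise undefined. All objects may be random and may vary with $n$, because the proof applies to each realization. Distinct nodes may be at distance zero.

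## 3 Framework

**The programs and their solutions.** For $f:\mathcal O\to\mathbb R$, define
$$
\mathcal F(f)=\{u:\mathcal N\to\mathbb R \;:\; u\text{ is Lipschitz on }\mathcal N\text{ and }u=f\text{ on }\mathcal O\}.
$$
The sample programs minimize and maximize $J$ over $\mathcal F(\widehat\mu_t)$. The population programs do the same over $\mathcal F(\mu_t)$, and their values are the sharp bounds. The minimization problems are (12) and (16) in Wang et al. Whenever $\mu_t$ plays the role of $f$, we mean its restriction to $\mathcal O$.

The candidate solutions are the envelopes
$$
f^-(i)=\max_{j\in\mathcal O}\{f(j)-c(i,j)\},\qquad
f^+(i)=\min_{j\in\mathcal O}\{f(j)+c(i,j)\}. \tag{1}
$$
The term $j=i$ shows that, for every $f$,
$$
f^-\ge f\quad\text{on }\mathcal O. \tag{2}
$$

**The comparison inequality.** The lower envelope exceeds a Lipschitz function by no more than the data do.

**Lemma 3.1** (Comparison). *Let $f:\mathcal O\to\mathbb R$ be arbitrary, let $i\in\mathcal N$, and let $v$ be Lipschitz on $\mathcal O\cup\{i\}$. Then*
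$$
f^-(i)-v(i)\;\le\;\max_{\mathcal O}\,(f-v). \tag{$\star$}
$$

**Sharp bounds.** The closed forms of Wang et al. are
$$
\widehat V_{2,t}^{(S),\pm}=J(\widehat\mu_t^{\,\pm}),\qquad V_{2,t}^{(S),\pm}=J(\mu_t^{\pm}).
$$
For example, their equation (13) is
$$
\widehat V_{2,t}^{(S),-}=\frac1n\sum_{i\notin\mathcal O}\pi_e(i,t)\max_{j\in\mathcal O}\{\widehat\mu_t(j)-L\,d_\lambda(i,j)\}.
$$

**Theorem 3.2** (Wang et al., 2026, Theorem 3.6). *Suppose Assumption 2.1 holds.*

1. *Under Assumption 2.2, the set $\mathcal F(\widehat\mu_t)$ is nonempty. The minimum and maximum of $J$ over it are $\widehat V_{2,t}^{(S),-}$ and $\widehat V_{2,t}^{(S),+}$.*

2. *The minimum and maximum of $J$ over $\mathcal F(\mu_t)$ are $V_{2,t}^{(S),-}$ and $V_{2,t}^{(S),+}$. They are attained by the Lipschitz extensions $\mu_t^-$ and $\mu_t^+$, and*
$$
V_{2,t}^{(S),-}\le V_{2,t}^{(S)}\le V_{2,t}^{(S),+}.
$$

3. *For both signs,*
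$$
\big|\widehat V_{2,t}^{(S),\pm}-V_{2,t}^{(S),\pm}\big|\le\max_{\mathcal O}|\widehat\mu_t-\mu_t|.
$$
*Hence both endpoints are consistent whenever the right side tends to zero in probability.*

The original statement of part 3 also assumes that the overlap set becomes dense. Wang et al. observe in their proof that consistency does not need this, so we omit it.

## 4 Theoretical Analysis

**One inequality, four substitutions.** The table matches each required fact with its original proof and with the choice of $v$ that replaces it. Appendix B gives the complete proof.

| Required fact | Argument in Wang et al. | Choice in $(\star)$ |
|---|---|---|
| $f^-$ is Lipschitz | Difference of two suprema, Lemma B.2(2) | $v=c(k,\cdot)$ |
| $f^-\le f$ on $\mathcal O$ for Lipschitz $f$ | Termwise bound, Lemma B.2(1) | $v=f$ |
| $f^-$ lies below every feasible function | Termwise bound, Lemma B.2(3) and (17) | $v\in\mathcal F(f)$ |
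| $f^-$ is close to $g^-$ when $f$ is close to $g$ | Perturbation of maxima, Lemma B.3 | $v=g^-$ |

**Comparison with the shortest earlier argument.** The classical proof can be written more economically than in Wang et al. Rows two and three can share one termwise bound. Rows one and four can share the estimate
$$
\big|\max_j a_j-\max_j b_j\big|\le\max_j|a_j-b_j|.
$$
This is the shortest proof we can assemble from the earlier arguments, and it has two ingredients. The present proof keeps only the first, in the form $(\star)$. The second becomes unnecessary because, for $v=c(k,\cdot)$, the right side of $(\star)$ is exactly the definition of $f^-(k)$.

The classical proof was already short, so the saving in length is modest. The gain is that one of its two ingredients is removed and nothing is added in its place.

## 5 Conclusion

The closed form, sharpness and consistency of the Lipschitz bounds on policy values all follow from one comparison between the envelope and a Lipschitz function. The proof uses the network only through the distance axioms, and the target policy only through nonnegative weights of total mass at most one.

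## References

Ben-Michael, E., Greiner, D. J., Imai, K., and Jiang, Z. Safe policy learning through extrapolation: Application to pre-trial risk assessment. arXiv:2109.11679, 2021.

Bobb, M. and Farre, J. Boundary of Anosov coaffine representations. arXiv:2610.14897, 2026.

Crandall, M. G. and Tartar, L. Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.*, 78:385–390, 1980.

Czipszer, J. and Gehér, L. Extension of functions satisfying a Lipschitz condition. *Acta Math. Acad. Sci. Hungar.*, 6:213–220, 1955.

Gutev, V. Lipschitz extensions and approximations. arXiv:2002.07205, 2020.

Khan, S., Saveski, M., and Ugander, J. Off-policy evaluation beyond overlap: Partial identification through smoothness. arXiv:2305.11812, version of March 2024.

Koo, T., Stuart, E. A., Rudolph, K. E., and Miles, C. H. Causal effects of modified treatment policies under positivity violations: Partial identification and inference. arXiv:2608.23971, 2026.

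Lawvere, F. W. Metric spaces, generalized logic, and closed categories. *Rend. Sem. Mat. Fis. Milano*, 43:135–166, 1973.

McShane, E. J. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40:837–842, 1934.

Mendel, M. A simple proof of the Johnson–Lindenstrauss extension theorem. arXiv:1803.03606, 2018.

Petrakis, I. McShane–Whitney extensions in constructive analysis. *Log. Methods Comput. Sci.*, 16(1):18:1–18:23, 2020.

Tang, Z., Feng, Y., Zhang, N., Peng, J., and Liu, Q. Off-policy interval estimation with Lipschitz value iteration. arXiv:2010.15392, 2020.

Wang, Z., Liu, Y., and Zhang, Z. Partial identification of policy values under network interference. In *Proceedings of the 43rd International Conference on Machine Learning*, PMLR 306, 2026.

Whitney, H. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.*, 36:63–89, 1934.

# A Related Work

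Three lines of work bear on this paper: smoothness bounds for policy values, proofs of Lipschitz extension, and order properties of envelopes.

**Policy evaluation without overlap.** Theorem 3.2, including the error bound in part 3, is due to Wang et al. (2026). Its closest predecessor is Theorem 2 of Khan et al. (2024), which treats independent units and explains the closed form through a no-interaction property of the constraints. Lipschitz bounds also appear in Tang et al. (2020), Ben-Michael et al. (2021) and Koo et al. (2026).

**Proofs of Lipschitz extension.** The envelopes (1) come from McShane (1934) and Whitney (1934). Gutev (2020) traces the construction to Pasch and Hausdorff, and its extremality to Czipszer and Gehér (1955). Short proofs appear in Mendel (2018), Petrakis (2020, Theorem 2.3), Gutev (2020, Section 2) and Bobb and Farre (2026, Theorem A.1). Each proves the Lipschitz property by a computation of its own. Gutev's treatment is the closest to ours. He proves the extension theorem first and deduces extremality from it, whereas we argue in the opposite direction.

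**Order properties of envelopes.** We do not claim $(\star)$ as a new fact. It is the extremal property of the Pasch–Hausdorff envelope (see Gutev, 2020, Remark 2.5), applied to $v$ plus a constant. In Lawvere's (1973) view of metric spaces as enriched categories, it expresses the universal property of a Kan extension, and testing against distance functions is a Yoneda-type argument. Deriving sup-norm stability from order and translation by constants is an idea of Crandall and Tartar (1980). Our contribution is to obtain the entire theorem, feasibility included, from $(\star)$. We have not seen this arrangement in print, though an argument this elementary may be folklore.

# B Proofs

## B.1 Proof of Lemma 3.1

*Proof.* Let $j\in\mathcal O$ attain the maximum defining $f^-(i)$. Since $v$ is Lipschitz,
$$
f^-(i)-v(i)=f(j)-\big(v(i)+c(i,j)\big)\le f(j)-v(j).\qquad\square
$$

## B.2 Proof of Theorem 3.2

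*Proof.* Since $f^+=-(-f)^-$, $\mathcal F(-f)=-\mathcal F(f)$ and $J$ is linear, it suffices to treat lower endpoints. Let $f,g:\mathcal O\to\mathbb R$.

**Step 1: Feasibility.** For $k\in\mathcal N$, the function $v=c(k,\cdot)$ is Lipschitz by the triangle inequality, and $(\star)$ reads
$$
f^-(i)-c(k,i)\le f^-(k).
$$
Thus $f^-$ is Lipschitz on $\mathcal N$ for every $f$. If $f$ is Lipschitz on $\mathcal O$, then $(\star)$ with $v=f$ gives $f^-\le f$ on $\mathcal O$, so $f^-\in\mathcal F(f)$ by (2).

**Step 2: Optimality.** For $v\in\mathcal F(f)$, the right side of $(\star)$ is zero. Hence $f^-\le v$ and $J(f^-)\le J(v)$. Taking $f=\widehat\mu_t$ in Steps 1 and 2 proves part 1. Taking $f=\mu_t$ proves part 2, whose last assertion holds because the true mean function belongs to $\mathcal F(\mu_t)$.

**Step 3: Consistency.** By Step 1 we may take $v=g^-$. Then $(\star)$ and (2) give, at every node,
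$$
f^--g^-\le\max_{\mathcal O}(f-g^-)\le\max_{\mathcal O}|f-g|.
$$
The coefficients of $J$ are nonnegative and sum to at most one, so $J(f^-)-J(g^-)\le\max_{\mathcal O}|f-g|$. Taking $(f,g)=(\widehat\mu_t,\mu_t)$ and $(f,g)=(\mu_t,\widehat\mu_t)$ proves part 3. $\square$
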